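# Proper Estimation of Probabilistic Context-Free Grammars with Shared Parameters

Claude

*Autonomous unpublished manuscript*

*Chi (1999) proved that the relative weighted frequency method always makes a probabilistic context-free grammar (PCFG) proper and subcritical, with finite entropy and moments. That method is maximum-likelihood (ML) estimation when every nonterminal has its own free probabilities. We determine when the theorem survives the sharing of parameters. For arbitrary grammars and locally normalized log-linear models, we give a necessary and sufficient condition. For connected grammars, and somewhat more generally, we obtain three explicit results. When probabilities are tied, and both subcritical and supercritical values are available, pooled relative frequencies are always proper if and only if some k ≥ 1 of the tied distributions have counts that obey k independent conservation laws. There is a unique smallest space of features that guarantees subcritical estimates for every base distribution. Finally, when parses are sampled from a critical member of a smooth model, the ML estimate is improper with limiting probability φ/π, where φ is an explicit angle, assumed less than π/2. In Chi's setting this angle is zero.*

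## 1. Introduction

This article extends the properness theorem for estimated PCFGs to models whose rules share parameters, and finds the limits of the extension. We begin with an account of the results and of the work behind them.

### 1.1 Properness of Estimated PCFGs

A PCFG is proper if its finite parses have total probability one. Suppose some parses are given weights, and let $F(A\to\alpha)$ and $F(A)$ be the weighted counts of a rule and of a nonterminal. The relative weighted frequency method sets

$$\hat p(A\to\alpha)=F(A\to\alpha)/F(A).\tag{1}$$

Building on Chi and Geman (1998) and Sánchez and Benedí (1997), Chi (1999, Propositions 1, 2, and 5) showed that $\hat p$ is proper and subcritical, and that parse size has finite moments of all orders. We call this **Chi's theorem**. Subcriticality implies its other assertions.

Nederhof and Satta (2006) removed restrictions on the form of the rules. Corazza and Satta (2007) allowed infinitely many weighted parses, and Etessami, Stewart, and Yannakakis (2013) proved noncriticality in that setting. Bottou and Viegas (2026) bounded the probability lost when (1) is additively smoothed. In all these results, each nonterminal receives a distribution of its own. We replace (1) by ML estimation within a smaller model.

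### 1.2 Tied Production Probabilities

The simplest way to share parameters is to give several nonterminals the same distribution and pool their counts. Consider the two grammars

$$S\to AA\mid a,\qquad A\to aS\mid a,\tag{2}$$

$$S\to aA\mid a,\qquad A\to SA\mid aS.\tag{3}$$

In each, let both nonterminals choose their first rule with probability $\theta$.

Grammar (2) has branching rate $\sqrt2\,\theta$. It has a parse that uses its four rules 6, 6, 11, and 1 times. From this parse the ML estimate is $\hat\theta=17/24>1/\sqrt2$, which is improper.

Grammar (3) is subcritical exactly when $\theta<1/2$. In each of its parses, second rules outnumber first rules by one, so every estimate is subcritical.

Proposition 3 shows that conservation laws like this one are the only possible reason for pooled estimates to be always proper, apart from degenerate models. It reduces the question to linear algebra. Chi's theorem is the case of no tying.

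### 1.3 Log-Linear Models and Their Features

Production probabilities may also be computed from features (Berg-Kirkpatrick et al. 2010) or by a neural network (Kim, Dyer, and Rush 2019). Propositions 1 and 2 characterize the log-linear models for which Chi's theorem holds.

Some sufficient conditions follow from earlier methods. The renormalization argument of Nederhof and Satta (2006) applies to models closed under renormalization. Chi's eigenvector argument applies whenever there is a free weight for each child symbol, as we record in Proposition 4. What is new here is conditions that are also necessary. In particular, Proposition 5 identifies the features that cannot be dispensed with.

### 1.4 The Probability of an Improper Estimate

Improper estimates also arise from data generated by a proper member of the model. Proposition 6 finds their limiting probability, and its worst case over a compact set of true parameters. For grammar (2) with $\theta=1/\sqrt2$, the limit is about 0.055. The closest earlier result is that of Chi (2004), who found limit laws for the unconstrained estimator at a fixed critical process.

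### 1.5 Summary

Section 2 fixes notation. Section 3 gives the criterion for arbitrary grammars. Section 4 expresses it as the vanishing of an angle for *nearly connected* grammars, a class that includes connected grammars with or without preterminals. Sections 5, 6, and 7 treat tying, features, and sampled data. Their converse and asymptotic results assume near connectedness.

## 2. Notations and Definitions

**Definition 1**
Let $G=(N,T,R,S)$ be a finite context-free grammar, $\Omega_A$ the set of its finite parses rooted in $A$, and $\Omega=\Omega_S$. We assume that every nonterminal and every rule occurs in some member of $\Omega$. Let $f(r;\tau)$ count the uses of rule $r$ in $\tau$, and $n(B;\alpha)$ the occurrences of $B$ in $\alpha$. The size of $\tau$ is $\sum_r f(r;\tau)$. In a formula indexed by a rule $r$, its two sides are called $A$ and $\alpha$.

For $x\in\mathbb R^R$ and $v\in\mathbb R^N$, put

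$$x(\tau)=\sum_r x(r)f(r;\tau),\qquad v(\alpha)=\sum_{B\in N}n(B;\alpha)v(B),\qquad \partial v(r)=v(A)-v(\alpha).$$

Every nonterminal node other than the root is counted once as a parent and once as a child. Hence

$$\partial v(\tau)=v(A)\qquad(\tau\in\Omega_A).\tag{4}$$

This is a form of Lemma 1 of Chi (1999). It shows that $\partial$ is injective.

**Definition 2**
Let $\Delta$ be the set of strictly positive systems of production probabilities. The mean matrix of $p\in\Delta$ is $\mathbf M(A,B)=\sum_\alpha p(A\to\alpha)n(B;\alpha)$. Its spectral radius $\rho(p)$, the branching rate, is continuous in $p$. We call $p$ subcritical, critical, or supercritical according as $\rho<1$, $\rho=1$, or $\rho>1$.

We use two standard results.

**Theorem 1 (Perron–Frobenius; see Berman and Plemmons 1994)**
The spectral radius of a nonnegative square matrix is an eigenvalue with nonnegative left and right eigenvectors. If the matrix is irreducible, this eigenvalue is simple, the eigenvectors are positive, and lowering a positive entry, while keeping it nonnegative, strictly lowers the spectral radius.

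**Theorem 2 (Harris 1963, Theorem II.10.1; Chi 1999, Proposition 6)**
Under the assumptions of Definition 1, $p\in\Delta$ is proper if and only if $\rho(p)\le1$. If $\rho(p)<1$, parse size has finite moments of every order, and consequently the entropy is finite.

We also use an observation from Chi's proof of his Proposition 5:

$$\mathbf Mu=\rho u,\quad u\ge0,\quad u\ne0,\quad\rho>0\qquad\Longrightarrow\qquad u(S)>0.\tag{5}$$

Indeed, every symbol is reachable from $S$, so $\rho^iu(S)=(\mathbf M^iu)(S)>0$ for some $i$.

**Definition 3**
A **corpus** is a probability distribution $W$ on $\Omega$ with finite mean size. Its counts are $F(r)=\sum_\tau W(\tau)f(r;\tau)$ and $F(A)=\sum_\alpha F(A\to\alpha)$. It is **full** if every $F(r)>0$, as in Chi's method. It is a **treebank** if it has finite support and rational weights. Its log-likelihood is $L_F(p)=\sum_rF(r)\log p(r)$.

The count vectors of full corpora form a nonempty convex set. By (4), every corpus satisfies

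$$F\cdot\partial v=v(S).\tag{6}$$

**Definition 4**
A **score** at $p$ is a vector $\sigma\in\mathbb R^R$ with $\sum_\alpha p(A\to\alpha)\sigma(A\to\alpha)=0$ for every $A$. It represents the tangent direction $\dot p(r)=p(r)\sigma(r)$.

A **model** is a continuously differentiable map $\theta\mapsto p_\theta$ from an open subset of $\mathbb R^k$ into $\Delta$. Its score space $\mathcal T_\theta$ is spanned by the partial derivatives of $\log p_\theta$. A parameter is **stationary** for a corpus if $F\cdot\sigma=0$ for all $\sigma\in\mathcal T_\theta$. When $p=p_\theta$ determines $\theta$, we also write $\mathcal T_p$.

**Definition 5**
Let $\mathcal L_0\subset\mathbb R^R$ consist of the functions of the left-hand side alone. A base $b\in\Delta$ and a linear space of features $\mathcal L\supseteq\mathcal L_0$ define the **log-linear model**

$$\mathcal P(b,\mathcal L)=\{p\in\Delta:\log p-\log b\in\mathcal L\}.$$

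The space $\mathcal L_0$ supplies the normalizing constants. Here $\mathcal T_p$ consists of the scores at $p$ that lie in $\mathcal L$.

In the coordinates $\log p+\mathcal L_0$, the model is an affine space and $L_F$ is concave. For a full corpus, $L_F$ is strictly concave with compact upper level sets. The model then has exactly one stationary point, which maximizes $L_F$ and is continuous in $F$. We call it the **estimate**. For $\mathcal L=\mathbb R^R$ it is given by (1).

**Definition 6**
The **core** $C$ consists of $S$ and the nonterminals from which $S$ is reachable. The grammar is **nearly connected** if every nonterminal $A$ that derives a sentential form containing $A$ twice belongs to $C$.

## 3. Estimates in Log-Linear Models

We first ask which parameters can be stationary for some corpus. Call a score $\sigma$ **improving** if $\sigma(\tau)\ge0$ for all $\tau\in\Omega$, with strict inequality for some $\tau$. To first order, moving in such a direction makes some parse more likely and none less likely.

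**Lemma 1**
If $x(\tau)\ge0$ on $\Omega$, then $x\ge\partial v$ for some $v$ with $v(S)\ge0$. If $x(\tau)$ is constant on $\Omega$, then $x=\partial v$ for some $v$.

**Proof**
Put $v(A)=\inf_{\tau\in\Omega_A}x(\tau)$. Every tree in $\Omega_A$ can be substituted into one fixed parse containing $A$, so $v(A)$ is finite. Restricting the infimum to trees that begin with $A\to\alpha$ gives $v(A)\le x(A\to\alpha)+v(\alpha)$. If $x$ is constant on $\Omega$, substitution shows that it is constant on each $\Omega_A$, and equality holds. □

The next lemma is a version, for parses, of the alternative of Stiemke (1915).

**Lemma 2**
In any model, $\theta$ is stationary for some full corpus if and only if $\mathcal T_\theta$ contains no improving score. The corpus can then be chosen with finite support. At a subcritical system, no score is improving.

**Proof**
Let $\theta$ be stationary for a full corpus, and let $\sigma\in\mathcal T_\theta$ be nonnegative on $\Omega$. With $v$ from Lemma 1, equation (6) gives

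$$0=F\cdot\sigma=v(S)+F\cdot(\sigma-\partial v).$$

Both terms are nonnegative and $F>0$. Thus $v(S)=0$ and $\sigma=\partial v$. By (4), $\sigma$ vanishes on $\Omega$ and is not improving.

Conversely, suppose $\mathcal T_\theta$ has no improving score. Let $s_1,\dots,s_k$ span it, and put $s(\tau)=(s_1(\tau),\dots,s_k(\tau))$. The finite nonnegative combinations of these vectors form a convex cone. If the cone were smaller than its linear span, it would lie in a closed half-space of that span, and the defining functional would give an improving score. So the cone is a linear space.

Choose a finite set $\Lambda\subset\Omega$ that uses every rule, and express $-\sum_{\tau\in\Lambda}s(\tau)$ as a finite nonnegative combination of the $s(\tau)$. Moving all terms to one side and normalizing gives a full corpus for which $\theta$ is stationary.

Finally, the distribution imposed by a subcritical $p$ is itself a full corpus, with $F(r)=F(A)p(r)$. Hence $p$ is stationary for it in the model $\Delta$, and the first paragraph applies. □

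**Proposition 1**
For any grammar and any log-linear model $\mathcal P$, the following are equivalent.

1. The estimate from every full corpus is subcritical, and hence proper with finite entropy and moments.
2. $\mathcal P$ has a subcritical member, and $\mathcal T_p$ contains an improving score at every critical $p\in\mathcal P$.

**Proof**
Let $\mathcal E$ be the set of estimates from full corpora. By Lemma 2, it consists of the members $p$ with no improving score in $\mathcal T_p$, and it includes all subcritical members. So statement 1 implies statement 2.

The set $\mathcal E$ is connected, being a continuous image of a convex set. Under statement 2, it contains a subcritical member and no critical one. Continuity of $\rho$ then gives $\rho<1$ throughout $\mathcal E$. □

## 4. The Angle at a Critical PCFG

In this section $G$ is nearly connected. Let $D$ be a strongly connected set of nonterminals outside $C$, maximal under inclusion. A rule for a member of $D$ has at most one symbol of $D$ on its right, and some such rule has none, since finite parses exist. The block of $\mathbf M$ on $D$ is therefore substochastic with a deficient row. By Theorem 1, its spectral radius is less than one.

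Symbols outside $C$ produce no symbols of $C$, so $\mathbf M$ is block triangular. Consequently, whenever $\rho\ge1$, the block on $C$ is irreducible with spectral radius $\rho$, and $\rho$ is a simple eigenvalue of $\mathbf M$. Its right eigenvector is positive on $C$ and zero elsewhere. Its left eigenvector cannot vanish on all of $C$, and has support closed under reachability, so it is positive everywhere.

For critical $p$, let $\mu$ and $\nu$ be these right and left eigenvectors, normalized by $\mu(S)=\nu(S)=1$. Define

$$\eta_p=\partial\mu,\qquad\langle\sigma,\sigma'\rangle=\sum_r\nu(A)p(r)\sigma(r)\sigma'(r).\tag{7}$$

Since $\mathbf M\mu=\mu$, the vector $\eta_p$ is a score. By (4), $\eta_p(\tau)=1$ on $\Omega$.

The **angle** $\varphi(p)\in[0,\pi/2]$ of a model at $p$ is the angle between $\eta_p$ and $\mathcal T_p$ in this inner product. It is $\pi/2$ if $\mathcal T_p=0$. In a log-linear model, $\varphi(p)=0$ means that $\eta_p\in\mathcal L$.

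**Lemma 3**
Let $p$ be critical. The scores at $p$ that are nonnegative on $\Omega$ are the nonnegative multiples of $\eta_p$. Moreover, $\rho$ is analytic near $p$, and its derivative along a score $\sigma$ is $-\langle\eta_p,\sigma\rangle/(\nu\cdot\mu)$.

**Proof**
Let $\sigma$ be nonnegative on $\Omega$, and take $v$ from Lemma 1. Then

$$\sum_r\nu(A)p(r)(\sigma-\partial v)(r)=-\nu\cdot(v-\mathbf Mv)=0.$$

The weights are positive, so $\sigma=\partial v$. As $\sigma$ is a score, $\mathbf Mv=v$, and simplicity gives $v=v(S)\mu$.

Near $p$, the rate $\rho$ is a simple eigenvalue. It is therefore analytic, with derivative $\nu\dot{\mathbf M}\mu/(\nu\cdot\mu)$. The numerator is $\sum_r\nu(A)p(r)\sigma(r)\mu(\alpha)=-\langle\eta_p,\sigma\rangle$. □

**Lemma 4**
Let $p$ be critical and $\eta_p\notin\mathcal L$. For every supercritical $q\in\Delta$ close enough to $p$, some full treebank has an improper estimate in $\mathcal P(q,\mathcal L)$.

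**Proof**
Suppose systems $q_i\to p$ have improving scores $\sigma_i\in\mathcal L$, scaled to Euclidean length one. A limit point of the $\sigma_i$ is a nonzero score at $p$ that lies in $\mathcal L$ and is nonnegative on $\Omega$. This contradicts Lemma 3.

By Lemma 2, every $q$ near $p$ is therefore the estimate in $\mathcal P(q,\mathcal L)$ from a finitely supported full corpus. If $\rho(q)>1$, this inequality persists when the weights are replaced by nearby rational ones. □

**Proposition 2**
Let $G$ be nearly connected, and let $\mathcal P$ be a log-linear model with a subcritical member.

1. All full corpora have subcritical estimates if and only if $\varphi=0$ at every critical member. In that case, every stationary point for every corpus, full or not, is subcritical.
2. All full corpora have proper estimates if and only if $\varphi=0$ at every critical member that is a limit of supercritical members. Otherwise, some full treebank has an improper estimate.

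**Proof**
The first equivalence follows from Proposition 1 and Lemma 3.

Assume its conditions hold, and let $p^*$ be stationary for a corpus with counts $F$. By concavity, the stationary points are the maximizers of $L_F$, and they form a connected set. None is critical, since $F\cdot\eta_p=1$. It suffices to find one with $\rho\le1$.

Take full counts $F_0$, and let $p_\epsilon$ be the estimate from $(1-\epsilon)F+\epsilon F_0$. Optimality of $p_\epsilon$ and $p^*$ gives $L_{F_0}(p_\epsilon)\ge L_{F_0}(p^*)$. Hence the $p_\epsilon$ stay in a compact subset of $\mathcal P$. Any limit point as $\epsilon\to0$ maximizes $L_F$ and has $\rho\le1$.

For part 2, necessity and the assertion about treebanks follow from Lemma 4. For sufficiency, recall that $\mathcal E$ is connected and has a subcritical member. If it had a supercritical member, it would meet the boundary in $\mathcal P$ of the supercritical set. At a boundary point $p$, the improving score $\eta_p$ lies in $\mathcal T_p$, so $p\notin\mathcal E$. □

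**Corollary 1**
Suppose the conditions in part 1 hold and $G$ has no null or unit productions. For any finite sample of unparsed sentences of $G$, every stationary point of the likelihood in $\mathcal P$ is subcritical. So is the result of every EM step whose maximum is attained in $\mathcal P$.

**Proof**
Given $p\in\mathcal P$, average the conditional distributions of the parses of the sentences to obtain a corpus. An EM step from $p$ maximizes the likelihood of this corpus. The gradient of its log-likelihood at $p$ is also the gradient of the average log-likelihood of the sentences. □

## 5. Pooled Relative Weighted Frequency

A **tying** partitions $N$ into classes. All members of a class $c$ have the same number of rules, and these are listed as $r_{A,1},r_{A,2},\dots$. A vector $x\in\mathbb R^R$ is **tied** if $x(r_{A,j})$ has a common value $x(c,j)$ for all $A\in c$.

The tied members of $\Delta$ form a log-linear model, with uniform base and with features spanned by $\mathcal L_0$ and the tied vectors. Its score space consists of the tied scores. Writing $F(c)=\sum_{A\in c}F(A)$, its estimate is

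$$\hat p(c,j)=\frac1{F(c)}\sum_{A\in c}F(r_{A,j}).\tag{8}$$

A **conservation law** is a tied vector $x$ for which $x(\tau)$ is the same for all $\tau\in\Omega$. For a set $J$ of classes, let $\mathcal K_J$ be the linear space of conservation laws that vanish on the classes outside $J$.

With $\mathbf 1_c$ the indicator of $c$, the expected number of nodes of class $c$ in a derivation is

$$h_c(p)=\sum_{i\ge0}(\mathbf M^i\mathbf 1_c)(S).$$

**Proposition 3**
Let $G$ be nearly connected, and suppose the tied model has both subcritical and supercritical members. The following are equivalent.

1. The estimate (8) is proper for every full treebank.
2. The estimate (8) is subcritical for every full corpus.
3. $\dim\mathcal K_J\ge|J|$ for some nonempty set $J$ of classes.

For any such $J$, we have $\dim\mathcal K_J=|J|$, and for every full corpus

$$h_c(\hat p)=F(c)\qquad(c\in J).\tag{9}$$

For an arbitrary grammar, statement 2 and (9) hold whenever the model has a subcritical member and statement 3 holds with $J$ the set of all classes.

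**Proof**
Statement 2 implies statement 1 by Theorem 2.

*Statement 1 implies statement 3.* The model is a convex open subset of an affine space of some dimension $k\ge1$. Let $\mathcal B$ be the boundary, within the model, of its supercritical set. We bound the size of $\mathcal B$ from below and from above.

Choose a subcritical member $p'$ and a supercritical member $p''$. Every sufficiently small translate of the segment between them meets $\mathcal B$. So if $\Pi$ projects along $p''-p'$ onto $\mathbb R^{k-1}$, then $\Pi(\mathcal B)$ has nonempty interior.

Now let $p\in\mathcal B$. By Proposition 2, $\eta_p$ is tied, and so is a conservation law with value one. Let $J$ be the nonempty set of classes on which it is not identically zero. Being a score, it is nonconstant on each of these classes. Thus $(p,\eta_p)$ belongs to the set $Q_J$ of pairs $(q,x)$ such that:

- $q$ is in the model;
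- $x\in\mathcal K_J$ has value one and is nonconstant on every class in $J$;
- $\sum_jq(c,j)x(c,j)=0$ for each $c\in J$.

When $Q_J$ is nonempty, the first two conditions define a manifold of dimension $k+\dim\mathcal K_J-1$. The equation for $c$ has nonzero derivative in $q(c,\cdot)$, because $x$ is nonconstant on $c$, and it involves no other part of $q$. The $|J|$ equations therefore have independent differentials, and $Q_J$ is a manifold of dimension

$$k-1+\dim\mathcal K_J-|J|.$$

Suppose statement 3 fails. Then all these dimensions are at most $k-2$. If $k=1$, every $Q_J$ is empty, although $\mathcal B$ is not. If $k\ge2$, the images of the finitely many $Q_J$ under $(q,x)\mapsto\Pi q$ have measure zero, yet cover $\Pi(\mathcal B)$. Either case is a contradiction.

*Statement 3 implies statement 2 and (9).* Let $p$ be a subcritical member, and define $D_p:\mathcal K_J\to\mathbb R^J$ by

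$$D_px(c)=\sum_jp(c,j)x(c,j).$$

By Lemma 1, $x=\partial v$ for some $v$. Averaging over the rules of each nonterminal gives

$$(\mathbf I-\mathbf M)v=\sum_{c\in J}D_px(c)\,\mathbf 1_c.$$

Since $\mathbf I-\mathbf M$ is invertible, $D_p$ is injective. By statement 3 it is bijective. Hence $\dim\mathcal K_J=|J|$, and for each $c\in J$ the vector

$$x_c=\partial(\mathbf I-\mathbf M)^{-1}\mathbf 1_c\tag{10}$$

lies in $\mathcal K_J$ and is mapped by $D_p$ to the $c$th unit vector.

If $p$ is the estimate from $F$, then (8) and (6) give

$$F(c)=\sum_{c'\in J}F(c')D_px_c(c')=F\cdot x_c=h_c(p).$$

So (9) holds whenever the estimate is subcritical.

We next note that if $\rho(q)\ge1$, then $h_c(q)=\infty$ for some $c\in J$. By (5), a nonnegative eigenvector $u$ for $\rho(q)$ has $\sum_i(\mathbf M^iu)(S)=\infty$. Some $A$ with $u(A)>0$ thus has infinite expected frequency. This suffices when $J$ contains all classes. If $G$ is nearly connected, then $A\in C$, so every symbol is reachable from $A$ and has infinite expected frequency.

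Consider the full count vectors with a subcritical estimate, as a subset of all full count vectors. This subset is nonempty by Lemma 2, and relatively open by continuity. It is also relatively closed. Indeed, $h_c$ is lower semicontinuous, so (9) gives $h_c(\hat p)\le F(c)<\infty$ for all $c\in J$ at any limit point. The full count vectors form a connected set, so all of them have subcritical estimates. □

Without tying, every $\partial v$ is a conservation law, so there are $|N|$ independent laws for $|N|$ classes. A subcritical member is obtained by giving almost all the probability of each $A$ to the root rule of a tree of least height in $\Omega_A$, since the limiting mean matrix is nilpotent. The last sentence of Proposition 3 therefore contains Chi's theorem.

Grammar (3) has one class and the conservation law $(-1,1)$. Grammar (2) has parses with pooled counts $(0,1)$, $(1,2)$, and $(2,2)$, so it has no nonzero law.

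**Corollary 2**
Given one subcritical tied system with rational entries, statement 3 can be decided in polynomial time.

**Proof**
Compute the linearly independent vectors (10) for all classes. By the preceding proof, $\dim\mathcal K_J\ge|J|$ exactly when each $x_c$ with $c\in J$ is tied and vanishes outside $J$. Start with all classes, and repeatedly delete any class that violates this requirement for the current set. No member of a valid $J$ is ever deleted. Statement 3 holds if and only if some class remains. □

## 6. Features That Guarantee Subcriticality

We now look for conditions on the features alone. The following sufficient condition is proved by Chi's argument for his Proposition 5. It covers any differentiable network whose logit for $A\to\alpha$ includes a term $\sum_B\lambda_Bn(B;\alpha)$ with free weights $\lambda_B$.

**Proposition 4**
For any grammar and model, suppose $\mathcal T_\theta$ contains the score $r\mapsto n(B;\alpha)-\mathbf M(A,B)$ for every $B\in N$. If $\theta$ is stationary for a corpus, then $p_\theta$ is subcritical and each nonterminal $A$ has expected frequency $F(A)$.

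**Proof**
Let $\bar F$ be the row vector $(F(A))_{A\in N}$. Stationarity and (6) give $\bar F(\mathbf I-\mathbf M)=\mathbf 1_S$. If $\rho>0$, multiply by a nonnegative right eigenvector $u$. By (5), $(1-\rho)\bar F\cdot u=u(S)>0$, so $\rho<1$. Hence $\bar F=\mathbf 1_S\sum_i\mathbf M^i$. □

To see which features are needed, define for a nearly connected grammar

$$\mathcal L^*=\mathcal L_0+\operatorname{span}\{\eta_p:p\in\Delta\text{ is critical}\}.$$

**Proposition 5**
Let $G$ be nearly connected, and suppose $\Delta$ has a critical member.

1. If $\mathcal L\supseteq\mathcal L^*$, then for every base $b$, every full corpus has a subcritical estimate in $\mathcal P(b,\mathcal L)$.
2. If $\mathcal L\not\supseteq\mathcal L^*$, then for some $b$ there is a full treebank with an improper estimate. Moreover, for almost every $b$, either there is such a treebank or every member of $\mathcal P(b,\mathcal L)$ is subcritical.
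3. If each $A\in C$ has a rule with no symbol of $C$ on its right, then $\mathcal L^*$ is spanned by $\mathcal L_0$ and the features $n(B;\alpha)$, $B\in C$.

**Proof**
For part 1, let $\hat p$ be the estimate and let $\tilde p$ be given by (1), which is subcritical by Proposition 4. Subtracting from $x\in\mathcal L$ its $\hat p$-mean at each nonterminal gives a member of $\mathcal T_{\hat p}$. Stationarity therefore shows that

$$\sum_rF(A)q(r)x(r)=F\cdot x\qquad(x\in\mathcal L)$$

for $q=\hat p$. The identity also holds for $q=\tilde p$, and hence on the segment between them. If $\rho(\hat p)\ge1$, some $q$ on this segment is critical. Taking $x=\eta_q$ gives $0=1$.

For part 2, choose a critical $p$ with $\eta_p\notin\mathcal L$. By Lemma 3 there are supercritical systems arbitrarily near $p$. Lemma 4 gives the first assertion.

For the second, let $\Sigma$ be the set of critical systems, an analytic hypersurface by Lemma 3. We claim that it is connected. Consider the convex set of positive $g\in\mathbb R^R$ with $g\cdot\partial v=0$ for all $v$. The system $g(r)/g(A)$ has the positive left eigenvector $(g(A))$ with eigenvalue one, so it is critical. Every critical system arises in this way, from $g(r)=\nu(A)p(r)$. This proves the claim.

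Since $\eta_p$ is analytic on $\Sigma$ and does not always lie in $\mathcal L$, the set $\Sigma_0=\{p\in\Sigma:\eta_p\in\mathcal L\}$ has measure zero in $\Sigma$.

The models $\mathcal P(b,\mathcal L)$ are the fibers of the submersion $\Psi(p)=\log p+\mathcal L$ on $\Delta$. By Lemma 3, its restriction to $\Sigma$ is a submersion exactly where $\varphi<\pi/2$. Sard's theorem shows that almost every fiber meets $\Sigma$ only at such points. Cover these points by countably many charts of $\Sigma$ in which $\Psi$ is a coordinate projection. By Fubini's theorem, almost every fiber either misses $\Sigma$ or contains a point of $\Sigma\setminus\Sigma_0$. Null sets have null preimages under $\Psi$, so these statements hold for almost every $b$.

Fix such a $b$. If the model meets $\Sigma$, it has a critical member with $0<\varphi<\pi/2$. There $\rho$ has nonzero derivative along the model, so Proposition 2 gives an improper estimate. If the model misses $\Sigma$, then either all its members are subcritical or all are supercritical. In the latter case every estimate is improper.

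For part 3, fix a critical $p$ and let $A\in C$. The positive number $\mu(A)$ is an average of the $\mu(\alpha)$, one of which is zero. Thus

$$\min_\alpha\mu(\alpha)<\mu(A)<\max_\alpha\mu(\alpha).$$

These inequalities persist for all $u$ near $\mu$ that are supported on $C$. Each $u(A)$ is then a strictly positive average of the $u(\alpha)$, so $u$ is the eigenvector of some critical system. Such vectors $u$ span $\mathbb R^C$. □

For example, take $d$ nonterminals, all $d^3$ binary rules, and a lexical rule for each nonterminal. Chi's theorem uses at least $d^3$ free parameters. By Proposition 5, its conclusion holds for every base with $d$ parameters, and with no fewer.

## 7. Improper Estimates from Sampled Parses

Let $G$ be nearly connected, and let $\mathcal P$ be a twice continuously differentiable embedded submanifold of $\Delta$. Draw $n$ independent parses from a proper $q\in\mathcal P$. Let $\hat p_n$ be a measurable choice of ML estimate in $\mathcal P$, defined arbitrarily if none exists. Write $\pi_n(q)$ for the probability that $\hat p_n$ is improper.

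**Proposition 6**
If $p\in\mathcal P$ is critical and $\varphi(p)<\pi/2$, then

$$\lim_{n\to\infty}\pi_n(p)=\frac{\varphi(p)}{\pi}.\tag{11}$$

If $\mathcal Q\subset\mathcal P$ is a compact set of proper systems whose critical members all have $\varphi<\pi/2$, then

$$\lim_{n\to\infty}\ \sup_{q\in\mathcal Q}\pi_n(q)=\sup_{\text{critical }p\in\mathcal Q}\frac{\varphi(p)}{\pi},\tag{12}$$

where an empty supremum is zero.

The proof uses two familiar devices: cutting a multitype tree at the nodes of one type (as in Miermont 2008), and representing the size of a forest as a hitting time (Dwass 1969). It also uses the invariance principle in the following form.

**Theorem 3 (see Ethier and Kurtz 1986, Chapter 7)**
For each $n$, let $V_{n,1},V_{n,2},\dots$ be independent, identically distributed, centered random vectors. Suppose their third absolute moments are bounded in $n$ and their covariance matrices converge. Then $n^{-1}\sum_{j\le n^2t}V_{n,j}$ converges in law, locally uniformly in $t$, to Brownian motion with the limiting covariance.

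A **fragment** is a derivation from $S$ in which later occurrences of $S$ are left unexpanded. Let $X\in\mathbb N^R$ be its rule counts, $|X|$ their sum, and $\xi$ the number of unexpanded occurrences. Put $m(q)=E_q\xi$.

**Lemma 5**
Let $p\in\Delta$ be proper, and put $g=E_pX$.

1. For $q$ near $p$, fragment size has a uniformly bounded exponential moment, and the moments of $X$ are smooth in $q$. Such a $q$ is improper if and only if $m(q)>1$. If $p$ is subcritical, then $m(p)<1$.
2. We have $g(r)=g(A)p(r)>0$. For scores $\sigma,\sigma'$ at $p$,
$$E_p[\sigma\cdot X]=0,\qquad E_p[(\sigma\cdot X)(\sigma'\cdot X)]=\sum_rg(r)\sigma(r)\sigma'(r).$$
3. If $p$ is critical, then $g(A)=\nu(A)$, $\eta_p\cdot X=1-\xi$, and $m(p)=1$. The derivative of $m$ along a score $\sigma$ is $-\langle\eta_p,\sigma\rangle$.

**Proof**
Let $\mathbf M^\circ$ be the mean matrix of $p$ with column $S$ set to zero. Its spectral radius is less than one, by Theorem 1 and the block structure in Section 4. Put $w=(\mathbf I-\mathbf M^\circ)^{-1}\mathbf 1$, and let $w^\circ$ be $w$ with coordinate $S$ set to zero.

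The $p$-mean of $w^\circ(\alpha)$ at $A$ is $w(A)-1$. Differentiating at $\epsilon=0$ therefore shows that, for a small $\epsilon>0$,

$$\sum_\alpha q(A\to\alpha)\,e^{\epsilon(1/2+w^\circ(\alpha))}<e^{\epsilon w(A)}\qquad(A\in N)$$

at $q=p$, and hence for all nearby $q$. Induction on the number of generations gives $E_qe^{\epsilon|X|/2}\le e^{\epsilon w(S)}$. For $q$ close enough to $p$, the probability of a fragment is at most $e^{\epsilon|X|/4}$ times its probability under $p$. The series for the moments can thus be differentiated term by term.

A derivation is finite exactly when its $S$-nodes die out. They form a branching process with offspring variable $\xi$, and a smallest parse shows that $\xi=0$ has positive probability. So $q$ is proper exactly when $m(q)\le1$. If $p$ is subcritical, the expected number of $S$-nodes is finite, so $m(p)<1$.

Every rule occurs in some fragment, and each expansion of $A$ chooses its rule according to $p$. This gives the formula for $g$. As a fragment is expanded from left to right, the running total of a score is a martingale with bounded increments. Stopping it, and the compensated product of two such martingales, at the integrable time $|X|$ proves the rest of part 2.

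If $p$ is critical, then $\nu(\mathbf I-\mathbf M^\circ)=\mathbf 1_S$, so $g(A)=\nu(A)$. The cancellation behind (4) gives $\eta_p\cdot X=1-\xi$, whence $m(p)=1$. By part 2, the derivative of $m$ is $E_p[\xi\,(\sigma\cdot X)]=-\langle\eta_p,\sigma\rangle$. □

**Proof of Proposition 6**
Consider proper systems $q_n\to p$ in $\mathcal P$, where $\varphi(p)<\pi/2$ if $p$ is critical. Put $\delta_n=1-m(q_n)\ge0$, and suppose that $n\delta_n\to\gamma\in[0,\infty]$. We shall compute $\lim\pi_n(q_n)$. The argument applies equally along subsequences.

Choose a chart with $p_0=p$ and $p_{\theta_n}=q_n$. Write $s(\theta)=\nabla\log p_\theta$. After a linear change of coordinates, the scores $s_i(0)$ are orthonormal for the weights $g$.

Take independent fragments $X_1,X_2,\dots$ under $q_n$, and set

$$Y_i=\sum_{j\le i}(1-\xi_j),\qquad U_i=\sum_{j\le i}s(\theta_n)\cdot X_j.$$

Start with $n$ roots and attach each fragment to the first unexpanded $S$. The $n$ parses are complete after $K_n=\min\{i:Y_i=n\}$ fragments. Upward steps of $Y$ are at most one, so this is also the first time that $Y_i\ge n$. The gradient of the sample log-likelihood at $\theta_n$ is $U_{K_n}$.

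*Step 1: the number of fragments.* If $\gamma=\infty$, put $t_n=n/\delta_n$. The variance of $Y_{\lfloor t_nt\rfloor}/n$ is $O(1/(n\delta_n))$. By Kolmogorov's maximal inequality, this process tends to $t$ in probability, uniformly on bounded intervals. Hence $K_n/t_n\to1$ in probability.

If $\gamma<\infty$, then $m(p)=1$, so $p$ is critical. Put

$$t_n=n^2,\qquad\kappa=\langle\eta_p,\eta_p\rangle^{1/2}>0,\qquad z_i=\langle\eta_p,s_i(0)\rangle.$$

Then $|z|=\kappa\cos\varphi$. Lemma 5 and Theorem 3 give

$$\frac1n\left(Y_{\lfloor n^2t\rfloor},\,U_{\lfloor n^2t\rfloor}\right)\Rightarrow(\kappa\beta_t+\gamma t,\ \Gamma_t).$$

Here $(\beta,\Gamma)$ is a Brownian motion, $\beta$ and $\Gamma$ are each standard, and $\operatorname{Cov}(\kappa\beta_1,\Gamma_1)=z$.

Let $\zeta$ be the first time that $\kappa\beta_t+\gamma t=1$. Almost surely $0<\zeta<\infty$, and the path exceeds one at times arbitrarily soon after $\zeta$. The hitting time is therefore almost surely a continuous functional of the path, and

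$$(K_n/n^2,\ U_{K_n}/n)\Rightarrow(\zeta,\Gamma_\zeta).\tag{13}$$

*Step 2: the estimate.* In both cases, $t_n\to\infty$ and $K_n/t_n$ has a positive finite limit in law. Kolmogorov's inequality then gives

$$U_{K_n}=O_P(t_n^{1/2}),\qquad g_n:=\frac1{K_n}\sum_{j\le K_n}X_j\to g\quad\text{in probability}.$$

The estimate maximizes $L_{g_n}$ over $\mathcal P$. By Lemma 5, $g>0$ and $p$ is the only maximizer of $L_g$ on $\Delta$. Thus the compact sets $\{q\in\Delta:L_{g'}(q)\ge L_{g'}(p)\}$ shrink to $p$ as $g'\to g$. An embedded manifold is locally closed. So the maximum is attained with probability tending to one, and its parameter $\hat\theta_n$ tends to zero in probability.

The Hessian of $L_g(p_\theta)$ at zero is $-\mathbf I$. Expanding the likelihood equation about $\theta_n$ gives $\hat\theta_n-\theta_n=(\mathbf I+o_P(1))U_{K_n}/K_n$. With $\nabla m$ the gradient at $\theta=0$, it follows that

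$$m(\hat p_n)-1=-\delta_n+(\nabla m+o_P(1))\cdot U_{K_n}/K_n.\tag{14}$$

If $\gamma=\infty$, the last term is $O_P(\sqrt{\delta_n/n})=o_P(\delta_n)$. In this case $\pi_n(q_n)\to0$.

*Step 3: the limit for finite $\gamma$.* Now $\nabla m=-z$. Comparing covariances, we can write

$$z\cdot\Gamma_t=\kappa\cos\varphi\,(\beta_t\cos\varphi-\beta'_t\sin\varphi),$$

where $\beta'$ is a standard Brownian motion independent of $\beta$. We have $\kappa\beta_\zeta=1-\gamma\zeta$ and $\beta'_\zeta=\sqrt\zeta\,Z$, with $Z$ standard normal and independent of $\beta$. By (13) and (14),

$$n\,(m(\hat p_n)-1)\Rightarrow\frac{\kappa\sqrt\zeta\,Z\cos\varphi\sin\varphi-\cos^2\varphi-\gamma\zeta\sin^2\varphi}{\zeta}.$$

If $\varphi=0$, the limit is negative and $\pi_n(q_n)\to0$. If $0<\varphi<\pi/2$, it has no atom at zero, so

$$\pi_n(q_n)\to P\left(Z>\frac{\cot\varphi}{\kappa\sqrt\zeta}+\frac{\gamma\sqrt\zeta\tan\varphi}{\kappa}\right).\tag{15}$$

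Let $\zeta_0\ge\zeta$ be the first time that $\kappa\beta_t=1$. By the reflection principle, $1/(\kappa\sqrt{\zeta_0})$ has the law of $|Z'|$, where $Z'$ is standard normal, and it is independent of $Z$. The right side of (15) is therefore at most $P(Z>|Z'|\cot\varphi)$, with equality when $\gamma=0$. This event is a wedge of opening $2\varphi$ in the plane, so by rotational symmetry its probability is $\varphi/\pi$.

Taking $q_n=p$ proves (11), and with it the lower bound in (12). For the upper bound, choose $q_n\in\mathcal Q$ within $1/n$ of the supremum. Every subsequence has a further subsequence along which $q_n$ converges in $\mathcal Q$ and $n\delta_n$ converges in $[0,\infty]$. The bounds just proved apply along it. □

For grammar (2) at $\theta=1/\sqrt2$, we have $\mu(A)=1/\sqrt2$ and $\nu(A)=\sqrt2$. The two values of $\eta_p$ differ by $\sqrt2$ at $S$ and by $1$ at $A$, whereas a tied score has equal differences. Hence

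$$\cos^2\varphi=\frac{(2\sqrt2)^2}{(2+\sqrt2)(1+\sqrt2)},\qquad\sin\varphi=3-2\sqrt2.$$

The pooled estimate is thus improper with limiting probability $\arcsin(3-2\sqrt2)/\pi\approx0.055$, although the true distribution is proper and belongs to the model.
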